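\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bP}{\overline\Phi}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp correlation boundaries for mirror and knockoff+ thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror and knockoff+ thresholds estimate the number of false discoveries by counting large negative scores. Zhang (2026) showed that their false discovery rate (FDR) tends to one half for all-null equicorrelated Gaussian scores, and that factor loadings of opposite sign can drive it near one. We determine how much Gaussian correlation these thresholds tolerate.

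Let $n$ standard Gaussian null scores have any correlation matrix with off-diagonal entries at most $\rho$ in absolute value. Suppose each contains independent noise of variance $\tau^2$; the nonnull scores may depend arbitrarily on everything else. If $\rho\log n\to\lambda<\infty$ and $\tau^2\log n\to\infty$, the worst-case FDR at level $q$ converges to a limit given by a variational formula. The supremum over $q$ of its ratio to $q$ is exactly $\frac12+e^{4\lambda}\Phi(\sqrt{8\lambda})$. The worst-case FDR tends to $q$ if and only if $\rho\log n\to0$ and $\tau^2\log n\to\infty$. It tends to one if and only if $\rho\log n\to\infty$, and nonnegative correlations suffice for this failure.

For equicorrelated scores, we give an approximation uniform in $\rho$, the exact rate of convergence to one half, and the exact limiting worst case with alternatives. We also obtain an asymptotically valid level adjustment that needs a bound on the correlations but not the covariance matrix.
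\end{abstract}

\begin{center}
\textit{Keywords}: False discovery rate, Gaussian dependence, Knockoff+, Mirror procedures, Phase transition, PRDS.
\end{center}

\section{Introduction}

A multiple-testing procedure controls the false discovery rate (FDR) if, on average, only a small fraction of its discoveries are null \cite{BH}. For scores that are symmetric under the null, the negative tail offers a simple estimate of that fraction. The knockoff+ threshold lowers the cutoff as far as this estimate permits. It is valid when the null signs are independent fair coins given the magnitudes and the nonnull scores \cite{BC}.

Correlated Gaussian scores lack this property, and Zhang \cite{Zhang} showed that the consequences can be severe. Under the global null with any fixed positive equicorrelation, the FDR tends to $1/2$ \cite[Theorem 1]{Zhang}. With two blocks of nulls that load on one factor in opposite directions, FDR and power can both be near one, however small the fixed bound on the correlations \cite[Theorem 3]{Zhang}.

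These results fix the correlation and let the dimension grow in particular models. They do not tell us at what dimension the trouble begins, or whether another correlation pattern could cause it sooner. This leads to our question:
\begin{quote}
Among all Gaussian models with $n$ nulls and null correlations at most $\rho$, how large can the FDR be?
\end{quote}
The answer is governed by $\rho\log n$. Two effects must be handled. At cutoffs with many null exceedances, shared factors tilt the two tails. At cutoffs with few exceedances, the order of the individual signs matters.

\subsection{A first look at the results}

Theorem~\ref{thm:main} gives the limit $F(q,\lambda)$ of the worst-case FDR when $\rho\log n\to\lambda$. It covers all null correlation matrices and places no condition on the number or strength of the signals, provided each null retains a little noise of its own. The limit equals $q$ at $\lambda=0$, lies strictly between $q$ and one for $0<\lambda<\infty$, and equals one at $\lambda=\infty$. For finite $\lambda$, the smallest constant with $F(q,\lambda)\le\Gamma(\lambda)q$ for all $q$ is
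\begin{equation}\label{eq:Gamma}
 \Gamma(\lambda)=\tfrac12+e^{4\lambda}\Phi(\sqrt{8\lambda}).
\end{equation}

Theorem~\ref{thm:one} strengthens \cite[Theorem 3]{Zhang} in two ways. FDR and power near one already occur at $n=\exp\{O(1/\rho)\}$, and this order is optimal. They also occur with nonnegative correlations, hence under positive regression dependence on a subset (PRDS). The PRDS examples in \cite{Zhang} give lower bounds near one half.

Theorem~\ref{thm:equi} extends \cite[Theorem 1]{Zhang} to correlations that vary with the dimension. It also gives the exact second-order term, for which \cite[Remark 1]{Zhang} has only a one-sided bound. Proposition~\ref{prop:ceiling} closes the gap between $1/2$ and $(1+q)/2$ left after \cite[Theorem 2]{Zhang}.

\subsection{Relationship with earlier work}

Asymptotic guarantees for mirror rules usually show that the two null tail counts agree up to some cutoff, and use signal conditions to keep the selected cutoff in that range \cite{Du,Dai,FGLX}. Theorem~1 of \cite{FGLX} states this scheme in general form. Those papers treat other score constructions, so their results and ours are not nested. Here the cutoff may fall anywhere, and the two counts need not agree.

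Finite-sample bounds based on conditional sign probabilities appear in \cite{BCS,Du,LC,Zhang}. Evaluating them requires information on the joint law beyond a bound on pairwise correlations. Recent work on worst-case Gaussian FDR \cite{Lei,LW,Wei} concerns the Benjamini--Hochberg procedure, which is valid under PRDS \cite{BY}.

Several ingredients are borrowed. The scale $1/\log n$ is classical for maxima of stationary Gaussian sequences \cite{Berman,MY}. Approximating false discovery counts through principal factors is due to \cite{FHG}, and our exponential averages are finite versions of Kahane's multiplicative chaos \cite{Kahane}. To extract factors without structural assumptions, we adapt the tensor-power rank argument of Welch \cite{Welch} and Alon \cite{Alon}. The sign supermartingale is from \cite{BC}.

\section{The threshold and the Gaussian class}

Let $W_1,\ldots,W_m$ be scores, of which the first $n$ are null. Put $N_\pm(t)=\#\{i\le m:\pm W_i\ge t\}$ and $V_\pm(t)=\#\{i\le n:\pm W_i\ge t\}$. Fix $q\in(0,1)$. A cutoff $t>0$ \emph{passes} if
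\[
 1+N_-(t)\le qN_+(t).
\]
The knockoff+ threshold $\widehat t$ is the smallest nonzero $|W_i|$ that passes, or $\infty$ if there is none. Scores $W_i\ge\widehat t$ are rejected. Thus $\FDP=V_+(\widehat t)/\max\{N_+(\widehat t),1\}$ and $\FDR=\E(\FDP)$. Power is the expected fraction of nonnulls rejected. The mirror threshold is the same rule written in terms of $P_i=\bP(W_i)$, where $\bP=1-\Phi$. Throughout, $Z$ is standard normal, $\phi$ is its density, and $\av$ denotes an average over indices.

The definition gives
\begin{equation}\label{eq:upper}
 \FDP\le\min\{1,qQ(\widehat t)\},\qquad Q(t)=\frac{V_+(t)}{1+V_-(t)},\quad Q(\infty)=0.
\end{equation}
If any real $t>0$ passes, every score at least $t$ is rejected. If, in addition, at most $S$ nonnull scores are positive, then
\begin{equation}\label{eq:lower}
 \FDP\ge\frac{V_+(t)}{V_+(t)+S}.
\end{equation}

We use the following fact from \cite{BC}. Delete signs one at a time from a uniformly shuffled list. If $a$ plus signs and $b$ minus signs remain, the ratio $a/(1+b)$ is a supermartingale, because
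\begin{equation}\label{eq:super}
 \frac a{a+b}\,\frac{a-1}{1+b}+\frac{a}{a+b}\ind\{b>0\}\le\frac a{1+b}.
\end{equation}

For an infinite sequence of independent signs with positive-to-negative odds $e^x$, let $\Psi_q(x)$ be the probability that some prefix, with $a$ plus signs and $b$ minus signs, satisfies $1+b\le qa$. Then
\begin{equation}\label{eq:Psi}
 \Psi_q(x)\le qe^x,\qquad \Psi_q(x)=1\quad\text{for }x\ge\log(1/q).
\end{equation}
The first claim follows from the maximal inequality for \eqref{eq:super}, since $\E\{a/(1+b)\}\le e^x$ for a prefix of fixed length. The second holds because the walk $qa-b$ then has nonnegative drift.

\begin{assumption}[Bounded null correlations]\label{ass:corr}
The null scores are jointly Gaussian with $N(0,1)$ margins, and their correlations satisfy $|\Sigma_{ij}|\le\rho$ for $i\ne j$.
\end{assumption}

\begin{assumption}[Separation]\label{ass:sep}
For $j\le n$, $W_j=A_j+\tau\varepsilon_j$, where $\varepsilon$ is a standard normal vector independent of $(A,W_{n+1},\ldots,W_m)$.
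\end{assumption}

Assumption~\ref{ass:sep} is a multifactor version of the separation condition in \cite[Theorem 2]{Zhang}. It holds for any Gaussian score vector with covariance at least $\tau^2I$, and it is vacuous when $\tau=0$. Under both assumptions, $A\sim N(0,\Sigma-\tau^2I)$.

Given sequences $\rho_n\in[0,1]$ and $\tau_n^2\in[0,1/2]$, let $\FDR_n^*$ be the supremum of the FDR over all $m\ge n$ and all laws satisfying both assumptions with $(\rho,\tau)=(\rho_n,\tau_n)$.

\section{How shared factors tilt the tails}

Call $Y=(Y_1,\ldots,Y_N)$ \emph{admissible} if it is centered Gaussian with variances $\nu_i\le1$. The dimension $N$ is arbitrary. Define
\[
 M_Y(s)=\av_i e^{sY_i-s^2\nu_i/2},\qquad
 R_Y(\lambda)=\max_{0\le s\le\sqrt{2\lambda}}\frac{M_Y(s)}{M_Y(-s)}.
\]
The next two lemmas explain why this ratio appears.

\begin{lemma}[Block models]\label{lem:block}
Fix an admissible $Y$ and positive weights $\pi_i$ summing to one. Split the nulls into blocks of sizes $\pi_in+O(1)$. In block $i$, set $W_j=\sqrt r\,Y_i+\sqrt{1-r\nu_i}\,\varepsilon_j$ with independent standard normal $\varepsilon_j$. If $r\to0$, $t\to\infty$, $t\sqrt r\to s<\infty$ and $n\bP(t)\to\infty$, then, conditional on $Y$,
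\[
 \frac{V_\pm(t)}{n\bP(t)}\longrightarrow\sum_i\pi_ie^{\pm sY_i-s^2\nu_i/2}
 \quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
We have $(t\mp\sqrt r\,Y_i)^2/(1-r\nu_i)-t^2\to\mp2sY_i+s^2\nu_i$. Since $\bP(x)\sim\phi(x)/x$, the conditional means converge to the stated limits. The scores are conditionally independent, so Chebyshev's inequality completes the proof.
\end{proof}

\begin{lemma}[Signals can select the cutoff]\label{lem:select}
Suppose $a\to\infty$ and $V_\pm(t)/a\to M_\pm\in(0,\infty)$ in probability. For $\delta>0$, put $c=\delta+(M_-/q-M_+)_+$. Suppose that, with probability tending to one, $(c+o(1))a$ nonnull scores are at least $t$ and the others are zero. Then
\[
 \FDP\ge\frac{M_+}{\delta+\max\{M_+,M_-/q\}}-o_P(1).
\]
\end{lemma}

\begin{proof}
Since $q(M_++c)>M_-$, the cutoff $t$ passes with probability tending to one. Apply \eqref{eq:lower}.
\end{proof}

As $\delta\downarrow0$, this bound tends to $\min\{1,qM_+/M_-\}$. Usable cutoffs extend to about $\sqrt{2\log n}$, so $s$ extends to $\sqrt{2r\log n}$. We are led to define, for $0\le\lambda<\infty$,
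\begin{equation}\label{eq:F}
 F(q,\lambda)=\sup_{Y\text{ admissible}}\E\min\{1,qR_Y(\lambda)\},
\end{equation}
and we set $F(q,\infty)=1$.

\section{The worst-case FDR at the critical scale}

Block models turn out to be the worst case among all correlation matrices.

\begin{theorem}[Exact worst-case limit]\label{thm:main}
Fix $q\in(0,1)$. If $\rho_n\log n\to\lambda\in[0,\infty]$ and $\tau_n^2\log n\to\infty$, then
\[
 \FDR_n^*\longrightarrow F(q,\lambda).
\]
For finite $\lambda$, we have $F(q,\lambda)<1$ and
\begin{equation}\label{eq:sandwich}
 \E\min\{1,qe^{\sqrt{8\lambda}\,Z_+}\}\le F(q,\lambda)\le q\,\E e^{\sqrt{8\lambda}\,Z_+}=q\,\Gamma(\lambda).
\end{equation}
Consequently, $F(q,0)=q$, $F(q,\lambda)>q$ for $\lambda>0$, and
\[
 \sup_{0<q<1}\frac{F(q,\lambda)}q=\lim_{q\downarrow0}\frac{F(q,\lambda)}q=\Gamma(\lambda).
\]
\end{theorem}

The two sides of \eqref{eq:sandwich} differ by $\E(qe^{\sqrt{8\lambda}Z}-1)_+$. Hence $F(q,\lambda)=q\{1+2\sqrt{\lambda/\pi}+O(\lambda)\}$ as $\lambda\downarrow0$.

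\medskip\noindent\emph{Proof idea.}
We first show that every matrix in Assumption~\ref{ass:corr} has a low-rank part whose variances are mostly at most $(1+o(1))\rho$ and whose residual correlations are $o(\rho)$ on average. This gives an admissible $Y$ for which $V_\pm(t)\approx n\bP(t)M_Y(\pm t\sqrt\rho)$, uniformly until only a large constant number of nulls remain. Separation makes the signs of those last nulls nearly exchangeable, even given the rest of the data, so \eqref{eq:super} applies to them. The matching lower bound uses Lemmas~\ref{lem:block} and \ref{lem:select}. Appendix~\ref{app:main} contains the full proof.

\medskip
The constant $\Gamma(\lambda)$ comes from the following inequality. It says that a single common factor maximizes the expected ratio.

\begin{lemma}[A sharp maximal inequality]\label{lem:max}
For admissible $Y$ and $0\le\lambda\le\lambda'<\infty$,
\[
 \E\{R_Y(\lambda')-R_Y(\lambda)\}\le\Gamma(\lambda')-\Gamma(\lambda),
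\]
with equality when $Y$ is a single standard normal variable. In particular, \eqref{eq:sandwich} holds, and $F(q,\cdot)$ is continuous on $[0,\infty)$.
\end{lemma}

\begin{proof}
Write $M=M_Y$, $f_i=e^{sY_i-s^2\nu_i/2}$, $\bar Y=\av_iY_i$ and $\psi(s)=M(s)/M(-s)$. For $s\ge0$,
\[
 \psi'(s)=\frac{1}{M(-s)}\av_if_i\left[(Y_i-s\nu_i+s)+\left\{\frac{M'(-s)}{M(-s)}-s\right\}\right].
\]
Put $U_i=Y_i-s(1-\nu_i)/2\le Y_i$, so that $M(-s)=e^{-s^2/2}\av_ie^{-sU_i}$. Jensen's inequality gives $1/M(-s)\le e^{s\bar Y+s^2/2}$.

The term in braces is the average of $Y_i-s(1-\nu_i)\le U_i$ with weights proportional to $e^{-sU_i}$. These weights decrease in $U_i$, so the term is at most $\av_iU_i\le\bar Y$. Therefore
\[
 \psi'(s)_+\le\av_i f_ie^{s\bar Y+s^2/2}\{(Y_i-s\nu_i+s)_++\bar Y_+\}.
\]
Let $c_i=\operatorname{Cov}(Y_i,\bar Y)\le1$ and $v=\operatorname{Var}(\bar Y)\le1$. The weight $f_ie^{s\bar Y+s^2/2}$ has mean $e^{s^2(c_i+v/2+1/2)}\le e^{2s^2}$. Under the law tilted by this weight, $Y_i-s\nu_i+s$ and $\bar Y$ are Gaussian with variances at most one. Their means are $s(1+c_i)$ and $s(c_i+v)$, both at most $2s$. Hence
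\[
 \E\{\psi'(s)_+\}\le2e^{2s^2}\E(Z+2s)_+=\frac{d}{ds}\E e^{2sZ_+}.
\]
Integrate over $\sqrt{2\lambda}\le s\le\sqrt{2\lambda'}$. For $Y=Z$ we have $R_Y(\lambda)=e^{\sqrt{8\lambda}Z_+}$, which gives equality. The last assertions follow from $R_Y(0)=1$ and \eqref{eq:F}.
\end{proof}

The supremum defining $\FDR_n^*$ allows nonnull scores that depend on the factors. The failure for $\lambda>0$, and nearly all of the inflation, occur with ordinary Gaussian signals as well.

\begin{proposition}[Independent Gaussian alternatives]\label{prop:plain}
Let the nulls have equicorrelation $\rho_n$, with $\rho_n\log n\to\lambda<\infty$. Add $\lfloor\log n\rfloor$ independent $N(2\sqrt{2\log n},1)$ scores. Then
\[
 \liminf_{n\to\infty}\FDR\ge\E\min\{1,qe^{\sqrt{8\lambda}\,Z}\}.
\]
The right side exceeds $q$ for all small $\lambda>0$. As $q\downarrow0$, its ratio to $q$ tends to $e^{4\lambda}>\Gamma(\lambda)-1/2$.
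\end{proposition}

\begin{proof}
Condition on the common factor $z$, and put $s=\sqrt{2\lambda}$ and $M_\pm=e^{\pm sz-s^2/2}$. With $c$ as in Lemma~\ref{lem:select}, choose $t$ so that $cn\bP(t)=\lfloor\log n\rfloor$. Then $t\sim\sqrt{2\log n}$, and all nonnull scores exceed $t$ with probability tending to one. Apply Lemmas~\ref{lem:block} and \ref{lem:select}, integrate over $z$ using Fatou's lemma, and let $\delta\downarrow0$. Finally, the right side equals $qe^{4\lambda}-\E(qe^{\sqrt{8\lambda}Z}-1)_+$. The subtracted term is $o(\lambda)$ as $\lambda\downarrow0$ and $o(q)$ as $q\downarrow0$.
\end{proof}

The upper bound also survives a sparse set of large correlations.

\begin{corollary}[Strong local correlation]\label{cor:local}
Let the nulls be jointly Gaussian with $N(0,1)$ margins, and let Assumption~\ref{ass:sep} hold with fixed $\tau>0$. Suppose that, for every $\lambda'>\lambda$, at most $n^{1+o(1)}$ null pairs have $|\Sigma_{ij}|>\lambda'/\log n$. Then $\limsup_n\FDR\le F(q,\lambda)$.
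\end{corollary}

The proof is in Appendix~\ref{app:local}. For example, add arbitrary means to a stationary standard Gaussian sequence whose spectral density is bounded away from zero and whose autocorrelations satisfy Berman's condition $r_k\log k\to0$. Only lags up to $n^{o(1)}$ can have $|r_k|>\lambda'/\log n$. Thus $\limsup\FDR\le q$ as the number of nulls grows.

\section{FDR near one with nonnegative correlations}

Under one-sign loadings on a single factor, with separation, the FDR is at most $(1+q)/2$ \cite[Theorem 2]{Zhang}. Several independent factors remove this ceiling.

\begin{theorem}[Near-total failure at the smallest possible scale]\label{thm:one}
Fix $q,\eta\in(0,1)$. There is a constant $\Lambda$ such that, for every $\rho\in(0,1]$ and every $n\ge e^{\Lambda/\rho}$, some Gaussian score vector has the following properties:
\begin{enumerate}
\item there are $n$ nulls with law $N(0,1)$ and $\lceil\gamma n\rceil$ nonnulls with law $N(\mu,1)$, where $\gamma,\mu>0$ do not depend on $n$;
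\item all correlations lie in $[0,\rho]$, and the covariance matrix is at least $I/2$;
\item FDR and power both exceed $1-\eta$.
\end{enumerate}
The FDR also exceeds $1-\eta$ if the nonnulls are removed.
\end{theorem}

One-sided $p$-values from such a vector are PRDS \cite{BY}, so the worst-case FDR of the mirror threshold under PRDS is one.

\begin{proof}
We arrange for each block to dominate both tails at its own cutoff, so that a single positive factor suffices.

\emph{The factors.} Choose $L$ with $2^{-L}<\eta/4$. Let $Y_1,\ldots,Y_L$ be independent centered Gaussians with variances $\nu_i=1-i/(2L)$. For $b>0$, put $\pi_i\propto e^{-bi^2/2}$, $s_l=2\sqrt{bLl}$ and $M(s)=\sum_i\pi_ie^{sY_i-s^2\nu_i/2}$. Then
\[
 \log\pi_i-s_l^2\nu_i/2=c_l-b(i-l)^2/2
\]
for a number $c_l$ not depending on $i$. Since $s_l=O(\sqrt b)$, we get $M(\pm s_l)\sim e^{c_l\pm s_lY_l}$ almost surely as $b\to\infty$. Thus $M(-s_l)/M(s_l)\to0$ whenever $Y_l>0$. We can therefore fix $b$ and $c>0$ so that
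\[
 B=\{M(s_l)>2c\text{ and }M(-s_l)<qM(s_l)/2\text{ for some }l\}
\]
has probability greater than $1-\eta/3$.

\emph{The scores.} Use the block model of Lemma~\ref{lem:block}, and put $t_l=s_l/\sqrt r$. Add $n_1=\lceil\gamma n\rceil$ independent nonnulls, with $\gamma=c\eta\bP(t_L)/4$ and $\mu=2t_L$.

Consider any sequence with $r\to0$ and $n\bP(t_L)\to\infty$. Fix $Y\in B$ and a corresponding $l$. The expected number of negative nonnull scores is $o\{n\bP(t_L)\}$. By Lemma~\ref{lem:block}, with probability tending to one, $t_l$ passes and $V_+(t_l)\ge2cn\bP(t_L)\ge4n_1/\eta$. Then \eqref{eq:lower} gives $\FDP\ge1-\eta/4$. The fraction of nonnulls above $t_L$ tends to one. Both FDR and power thus have lower limit greater than $1-\eta$. The FDR argument also applies with $n_1=0$.

\emph{The dimension.} It follows that there are $r_0\le1/2$ and $K_0$ such that the conclusions on FDR and power hold whenever $r\le r_0$ and $n\bP(t_L)\ge K_0$. Take $r=r_0\rho$. Since $\bP(t)\ge e^{-t^2}/4$ for $t\ge0$,
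\[
 n\bP(t_L)\ge\tfrac14\exp\{(\Lambda-s_L^2/r_0)/\rho\}\ge K_0
\]
when $\Lambda$ is large enough.
\end{proof}

\section{Both boundaries are sharp}

The next result describes what happens without separation.

\begin{proposition}[The role of separation]\label{prop:nosep}
Suppose Assumption~\ref{ass:corr} holds with $\rho_n\log n\to\lambda<\infty$.
\begin{enumerate}
\item Under the global null, $\limsup_n\FDR\le F(q,\lambda)$, without Assumption~\ref{ass:sep}.
\item For any $\tau_n$, $\limsup_n\FDR_n^*\le1-(1-\sqrt q)\{1-F(\sqrt q,\lambda)\}<1$.
\item If $\tau_n^2\log n$ is bounded, then $\liminf_n\FDR_n^*>q$, even when $\rho_n=0$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:nosep}.

\begin{corollary}[Necessary and sufficient conditions]\label{cor:iff}
For all sequences $\rho_n\in[0,1]$ and $\tau_n^2\in[0,1/2]$,
\begin{align*}
 \FDR_n^*\to q&\quad\Longleftrightarrow\quad\rho_n\log n\to0\ \text{ and }\ \tau_n^2\log n\to\infty,\\
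 \FDR_n^*\to1&\quad\Longleftrightarrow\quad\rho_n\log n\to\infty.
\end{align*}
Now restrict the supremum to Gaussian vectors with unit variances, positive nonnull means, covariance at least $\tau_n^2I$, and all correlations at most $\rho_n$ in absolute value. The second equivalence still holds, and so does the first among sequences with $\tau_n^2\log n\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency in the first line is Theorem~\ref{thm:main}. For necessity, pass to a subsequence on which one condition fails, and use Proposition~\ref{prop:plain} with a small $\lambda>0$ or Proposition~\ref{prop:nosep}(3). The second line follows from Theorem~\ref{thm:one} and Proposition~\ref{prop:nosep}(2). The models of Proposition~\ref{prop:plain} and Theorem~\ref{thm:one} belong to the restricted class.
\end{proof}

In particular, every construction satisfying \cite[Theorem 3]{Zhang} with small $\eta$ needs a number of nulls exponential in the reciprocal of the correlation bound, as that bound tends to zero.

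\section{Equicorrelation at every scale}

We return to the model of \cite[Theorem 1]{Zhang}. With independent standard normal variables $Z_0,Z_1,\ldots$, the null scores are
\begin{equation}\label{eq:equi}
 W_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i.
\end{equation}

\begin{theorem}[Uniform limit and exact rate]\label{thm:equi}
Let $\FDR_m(\rho)$ be the FDR for $m$ all-null scores \eqref{eq:equi}, and put $\kappa=\sqrt{8\rho\log m/(1-\rho)}$. Then
\[
 \sup_{0\le\rho<1}(1+\kappa)\,\bigl|\FDR_m(\rho)-\E\Psi_q(\kappa Z)\bigr|\longrightarrow0.
\]
If $m\to\infty$ and $\kappa\to\infty$, and in particular for every fixed $\rho>0$,
\begin{equation}\label{eq:rate}
 \FDR_m(\rho)=\frac12-\{c_q+o(1)\}\frac{\sqrt{1-\rho}}{4\sqrt{\pi\rho\log m}},
 \qquad c_q=\int_{\mathbb R}[\ind\{x>0\}-\Psi_q(x)]\,dx.
\end{equation}
For an integer $L\ge2$, $c_{1/L}=\sum_{k=2}^{L-1}1/k$.
\end{theorem}

The lower bound in \cite[Remark 1]{Zhang} has the form \eqref{eq:rate} with $\log(2/q)$ in place of $c_q$. At $q=0.1$, these constants are $2.996$ and $1.829$.

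\medskip\noindent\emph{Proof idea.}
Given $Z_0$, the signs of the largest scores are nearly independent with log-odds $\kappa Z_0$. We show that the conditional rejection probability, as a function of these log-odds, converges to $\Psi_q$ both uniformly and in $L^1(\mathbb R)$. See Appendix~\ref{app:equi}.

\begin{proposition}[The exact ceiling with alternatives]\label{prop:ceiling}
Fix $\rho\in(0,1)$ and put $b=\sqrt{\rho/(1-\rho)}$. Consider all vectors of $m$ scores whose nulls satisfy \eqref{eq:equi} and whose nonnull scores are independent of the null residuals given $Z_0$. The supremum of the FDR over this class is at most
\[
 \frac12+q\int_0^\infty\frac{\bP(bz)}{\Phi(bz)}\,\phi(z)\,dz
\]
for every $m$, and converges to this value as $m\to\infty$.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:ceiling}.

\medskip
This is the class called $\mathcal M_m(\rho)$ in \cite{Zhang}. The limit lies strictly between the bounds $1/2$ and $(1+q)/2$ obtained there. At $\rho=1/2$, it equals $1/2+q(\log2-1/2)$.

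\section{A repair based on the largest correlation}

Separation can be enforced by the analyst.

\begin{corollary}[Level adjustment]\label{cor:repair}
Suppose Assumption~\ref{ass:corr} holds with $\limsup_n\rho_n\log n\le\lambda<\infty$, and let the nonnull scores have any joint law with the nulls. Replace $W$ by $\sqrt{1-\tau_n^2}\,W+\tau_n\varepsilon$, where $\varepsilon$ is a fresh standard normal vector and $\tau_n^2\log n\to\infty$. Running the threshold at $q=\alpha/\Gamma(\lambda)$ gives $\limsup_n\FDR\le\alpha$.
\end{corollary}

\begin{proof}
The new scores satisfy both assumptions. Apply Theorem~\ref{thm:main}.
\end{proof}

No noise is needed if Assumption~\ref{ass:sep} already holds with $\tau_n^2\log n\to\infty$. Over that class, no divisor smaller than $\Gamma(\lambda)$ works for all $\alpha$. The unknown $n$ causes little difficulty: $\rho\log n\le\rho\log m$, and $\tau^2=(\log m)^{-1/2}$ suffices when $n\ge m^c$ for some $c>0$. The added variance then tends to zero. By comparison, the equal-diagonal whitening repair \cite{LF,Zhang} raises the variance to $1+(m-1)\rho$ under equicorrelation.

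For $m=5000$ and $\rho=0.005,0.01,0.05$, the factors $\Gamma(\rho\log m)$ are $1.35$, $1.62$ and $5.81$. The integrated factors reported in \cite{Zhang} for a known equicorrelation matrix are about $1.3$, $1.5$ and $3.7$. Those factors carry a finite-sample guarantee, whereas ours is asymptotic but does not require the matrix.

\section{Discussion}

For Gaussian null scores, a bound on pairwise correlations is informative precisely when it is $O(1/\log n)$. Below that scale, the threshold is asymptotically valid under separation. At that scale, a constant level adjustment suffices. Above it, the FDR can approach one even under PRDS. Joint Gaussianity is essential: \cite[Theorem 4]{Zhang} gives uncorrelated non-Gaussian scores with FDR near one.

Three questions remain. We have not evaluated \eqref{eq:F} in closed form at fixed $q$ and $\lambda>0$. The upper bound in Theorem~\ref{thm:main} comes without a rate, and convergence on a logarithmic scale may be slow. Finally, separation is necessary for arbitrary nonnull scores, but we do not know whether it can be dropped when the entire vector is Gaussian with small correlations.

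\appendix

\section{Proofs for the worst-case limit}\label{app:main}

Put $u=\sqrt{2\log n}$ and define $t_x$ by $n\bP(t_x)=x$. For $K\ge1$, we have $t_K\le u$. Write $Q_K=\sup_{0\le t\le t_K}Q(t)$.

In the next two subsections, $\lambda>0$ is fixed and Assumption~\ref{ass:corr} holds with $\rho=\lambda/\log n$. Constants $C$ depend only on $\lambda$, and error terms are uniform over $\Sigma$. Represent the nulls as $W_j=\langle v_j,G\rangle$, with unit vectors $v_j\in\mathbb R^n$ and a standard normal vector $G$.

\subsection{Extracting the factors}

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\av_jv_jv_j^{\mathsf T}$; they sum to one. Let $P_l$ project onto the first $l$ eigenvectors. Put $d=\lfloor\sqrt{\log n}\rfloor$, $P=P_d$, and
\[
 a_{ij}=\langle Pv_i,Pv_j\rangle,\qquad b_{ij}=\Sigma_{ij}-a_{ij},\qquad
 \sigma=\sqrt{\rho+n^{-1/4}}+2\rho.
\]
Note that $\sigma^2\sim\rho$.

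\begin{lemma}\label{lem:factor}
The set $J=\{j:a_{jj}\le\sigma^2\}$ omits $o(n)$ indices, and $\av_{i,j}b_{ij}^2=o(\rho^2)$.
\end{lemma}

\begin{proof}
Partition the unit ball of the range of $P$ into at most $(3/\rho)^d=n^{o(1)}$ cells of diameter at most $2\rho$. Cells containing fewer than $n^{2/3}$ of the points $Pv_j$ account for $o(n)$ indices. In any other cell, the average $\bar v$ of the corresponding $v_j$ satisfies $|\bar v|^2\le\rho+n^{-1/4}$. Thus $|Pv_j|\le|\bar v|+2\rho\le\sigma$ throughout that cell.

For the second claim, $\av_{i,j}b_{ij}^2=\sum_{l>d}\theta_l^2$. Take $k=\lfloor\log n/\{4\log(1/\rho)\}\rfloor$, so that $\rho^{2k}\ge n^{-1/2}$. Projection decreases the norm of a tensor, so
\[
 \av_{i,j}\langle P_lv_i,P_lv_j\rangle^{2k}
 =\|\av_j(P_lv_j)^{\otimes2k}\|^2
 \le\|\av_jv_j^{\otimes2k}\|^2
 =\av_{i,j}\Sigma_{ij}^{2k}\le2\rho^{2k}.
\]
The symmetric matrix $(\langle P_lv_i,P_lv_j\rangle^k)_{i,j}$ has rank at most $\binom{l+k-1}{k}\le\{e(1+l/k)\}^k$. By Jensen's inequality, its trace is at least $n(\av_j|P_lv_j|^2)^k\ge n(l\theta_l)^k$. Its squared trace is at most its rank times its squared Frobenius norm. Therefore
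\[
 \theta_l^2\le2e\rho^2\left(\frac1{l^2}+\frac1{kl}\right).
\]
Use this bound for $d<l\le\rho^{-3}$, and use $\theta_l\le1/l$ with $\sum_l\theta_l=1$ for larger $l$. We obtain
\[
 \sum_{l>d}\theta_l^2\le2e\rho^2\left\{\frac1d+\frac{3\log(1/\rho)}k\right\}+\rho^3=o(\rho^2).\qedhere
\]
\end{proof}

The vector $Y=(\langle Pv_j,G\rangle/\sigma)_{j\in J}$ is admissible. Write $M=M_Y$, $\lambda_n=\sigma^2\log n\to\lambda$ and $R_n=R_Y(\lambda_n)$. Since $\sigma u=\sqrt{2\lambda_n}$ is bounded, termwise bounds and Jensen's inequality give
\begin{equation}\label{eq:tight}
 \E\sup_{|s|\le\sigma u}\{M(s)+|M'(s)|+1/M(s)\}^2\le C.
\end{equation}

\subsection{Cutoffs with many null exceedances}

\begin{lemma}\label{lem:dense}
We have
\[
 \lim_{K\to\infty}\limsup_{n\to\infty}\E\sup_{0\le t\le t_K}
 \left|\frac{V_\pm(t)}{n\bP(t)}-M(\pm\sigma t)\right|=0.
\]
Consequently, $\lim_K\limsup_n\Prb(Q_K>R_n+\epsilon)=0$ for every $\epsilon>0$.
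\end{lemma}

\begin{proof}
The consequence follows from \eqref{eq:tight}. By symmetry, consider only the plus sign. Put $g_j(t)=\ind\{W_j\ge t\}/\bP(t)$, $H(t)=\av_{j\le n}g_j(t)$ and $D(t)=H(t)-M(\sigma t)$.

\emph{Two-point estimates.}
For uniform $U$, the variable $\xi_t=\bP^{-1}\{U\bP(t)\}$ has the law of $Z$ given $Z\ge t$. With $h=\phi/\bP$ the increasing normal hazard, $d\xi_t/dt=h(t)/h(\xi_t)\in[0,1]$. Hence $t\le\xi_t\le t+\xi_0$. Let $\xi'$ be an independent copy of this process. For $i\ne j$ and $r=\Sigma_{ij}$,
\[
 \E\{g_i(t)g_j(t')\}=\E\ell_r(\xi_t,\xi'_{t'}),\qquad
 \ell_r(x,y)=\frac{1}{\sqrt{1-r^2}}\exp\left\{\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}\right\}.
\]
For $0\le t,t'\le u$, the integrand is at most $C\exp\{2\rho(\xi_0^2+\xi_0'^2)\}$. Also $|\partial_x\partial_y\ell_r|\le C\ell_r\{\rho+\rho^2(x^2+y^2)\}$. Since $\rho u^2$ is bounded and $\rho u\to0$, dominated convergence gives, uniformly,
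\begin{equation}\label{eq:two}
 \E\{g_i(t)g_j(t)\}=e^{t^2\Sigma_{ij}}+o(1),\qquad
 |\partial_t\partial_{t'}\E\{g_i(t)g_j(t')\}|\le C\rho.
\end{equation}

\emph{One cutoff.}
For $j\in J$, let $f_j=e^{\sigma tY_j-t^2a_{jj}/2}$. For $i,j\in J$, we have $\E(f_if_j)=e^{t^2a_{ij}}$. Gaussian tilting gives
\[
 \E\{g_i(t)f_j\}=\frac{\bP(t-ta_{ij})}{\bP(t)}
 =\E e^{ta_{ij}\xi_t-t^2a_{ij}^2/2}=e^{t^2a_{ij}}+o(1).
\]
For $i\ne j$, it follows that $|\E\{(g_i-f_i)(g_j-f_j)\}|\le Cu^2|b_{ij}|+o(1)$. The average of this bound tends to zero by Lemma~\ref{lem:factor}. Each diagonal term is at most $1/\bP(t)+C$. Dropping the indices outside $J$ changes $H(t)$ by $o(1)$ in $L^1$. Thus
\begin{equation}\label{eq:point}
 \sup_{0\le t\le t_K}\E|D(t)|\le CK^{-1/2}+o(1).
\end{equation}

\emph{All cutoffs.}
For $t<t'\le u$, we have $\E\{g_j(t')-g_j(t)\}^2\le1/\bP(t')$. Integrating the second bound in \eqref{eq:two} over $[t,t']^2$ and using \eqref{eq:tight},
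\begin{equation}\label{eq:inc}
 \|D(t')-D(t)\|_2\le C\sigma(t'-t)+\{n\bP(t')\}^{-1/2}.
\end{equation}
Fix $\delta\in(0,1)$. Form a grid from zero and the points $t_x$ with $x=K(1+\delta)^l<n/2$, $l\ge0$. Split $[0,u]$ into $\lceil1/\delta\rceil$ equal intervals.

Summing \eqref{eq:inc}, the oscillation of $D$ over the grid points in one interval has $L^2$ norm at most $C\delta+C_\delta K^{-1/2}$. The maximum of these oscillations has $L^2$ norm at most $\sqrt{2/\delta}$ times that bound. Apply \eqref{eq:point} at one grid point in each interval that contains one. Then
\[
 \E\max_{\text{grid}}|D|\le C\sqrt\delta+C_\delta K^{-1/2}+o(1).
\]
Consecutive grid points $t<t'$ are less than one apart, and between them $H(t')/(1+\delta)\le H\le(1+\delta)H(t)$. Hence
\[
 \sup_{[0,t_K]}|D|\le2\max_{\text{grid}}|D|+\delta\sup M+2\sigma\sup|M'|.
\]
Use \eqref{eq:tight}, and let $n\to\infty$, $K\to\infty$ and $\delta\downarrow0$, in that order.
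\end{proof}

\subsection{Cutoffs with few null exceedances}

\begin{lemma}\label{lem:sparse}
Suppose the nulls are jointly Gaussian with $N(0,1)$ margins, and Assumption~\ref{ass:sep} holds with $\tau^2\log n\to\infty$. For every fixed $K$,
\[
 \FDR\le\E\min\{1,qQ_K\}+o(1).
\]
\end{lemma}

\begin{proof}
Put $t=t_K$, $I=\{j\le n:|W_j|\ge t\}$ and $\chi_j=\operatorname{sign}(W_j)$. Let $\mathcal G$ be generated by $A$, the set $I$, the signs $(\chi_j)_{j\in I}$, and all scores outside $I$, including the nonnull scores. Given $\mathcal G$, the overshoots $O_j=t(|W_j|-t)$, $j\in I$, are independent. Their densities on $(0,\infty)$ are proportional to
\[
 \exp\left\{-\beta_jx-\frac{x^2}{2\tau^2t^2}\right\},\qquad\beta_j=\frac{t-\chi_jA_j}{\tau^2t}.
\]
Let $\Delta_j$ be the total-variation distance of this law from the standard exponential law.

Given $W_j$, the variable $A_j$ is $N\{(1-\tau^2)W_j,\tau^2(1-\tau^2)\}$. Conditional only on $j\in I$, we may therefore write
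\[
 \beta_j=1-\frac{(1-\tau^2)O_j}{\tau^2t^2}-\frac{\sqrt{1-\tau^2}\,Z}{\tau t},
 \qquad \Prb(O_j>x\mid j\in I)\le e^{-x}.
\]
Since $\tau t\to\infty$, we get $\beta_j\to1$ in probability. Scheff\'e's lemma gives $\E(\Delta_j\mid j\in I)\to0$, and this expectation is the same for all $j$. As $\E|I|=2K$, we have $\E\sum_{j\in I}\Delta_j\to0$. Replacing the overshoots by independent standard exponentials, while keeping $\mathcal G$, thus changes the FDR by $o(1)$.

Work in the modified model. Both $Q_K$ and the event $\{\widehat t<t\}$ are $\mathcal G$-measurable. On that event, $\FDP\le\min\{1,qQ_K\}$ by \eqref{eq:upper}.

On its complement, condition also on the sorted magnitudes in $I$. The attached signs are in uniformly random order. Scan the candidate cutoffs upward from $t$, revealing each null sign as it is deleted. Whether the current candidate passes is determined by the information revealed so far. By \eqref{eq:super} and optional stopping, $\E\{Q(\widehat t)\mid\mathcal G\}\le Q(t)\le Q_K$. Hence $\E(\FDP\mid\mathcal G)\le\min\{1,qQ_K\}$ here as well.
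\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The case $\lambda=\infty$ follows from Theorem~\ref{thm:one}, and \eqref{eq:sandwich} is in Lemma~\ref{lem:max}. The stated consequences follow from \eqref{eq:sandwich} by monotone convergence. Let $\lambda<\infty$.

\emph{Upper bound.}
Take any sequence of laws in the class and any $\lambda'>\lambda$. Apply Lemma~\ref{lem:dense} with $\rho=\lambda'/\log n$, together with Lemma~\ref{lem:sparse}. Letting $K\to\infty$ after $n\to\infty$,
\[
 \limsup_n\FDR\le\limsup_n\E\min\{1,qR_n\}\le\limsup_nF(q,\lambda_n)=F(q,\lambda').
\]
Let $\lambda'\downarrow\lambda$, using the continuity in Lemma~\ref{lem:max}.

\emph{Lower bound.}
For $\lambda=0$, use Proposition~\ref{prop:plain}. Otherwise, fix an admissible $Y$ and $\delta>0$. Use the model of Lemma~\ref{lem:block} with equal weights and $r=\rho_n$. Choose a measurable $s=s(Y)\in(0,\sqrt{2\lambda})$ such that $M_Y(s)/M_Y(-s)>R_Y(\lambda)-\delta$, and put $t=s/\sqrt{\rho_n}$. Given $Y$, we have $t\to\infty$ and $n\bP(t)\to\infty$.

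Define $c$ as in Lemma~\ref{lem:select}, with $M_\pm=M_Y(\pm s)$. Take $n$ nonnulls, set $\min\{n,\lceil cn\bP(t)\rceil\}$ of them equal to $t$, and set the others to zero. They depend only on $Y$, so both assumptions hold for large $n$. Lemmas~\ref{lem:block} and \ref{lem:select}, Fatou's lemma, and $\delta\downarrow0$ give $\liminf_n\FDR_n^*\ge\E\min\{1,qR_Y(\lambda)\}$. Take the supremum over $Y$.

\emph{The limit is below one.}
Write an admissible $Y$ as $Y_i=\langle y_i,G\rangle$ with $|y_i|\le1$, and put $S=\sqrt{2\lambda}$. Let $\Pi$ project onto the $k$ leading eigenvectors of $\av_iy_iy_i^{\mathsf T}$, enlarging the space if necessary. Put $y_i'=y_i-\Pi y_i$. The trace of this matrix is at most one, so $\av_{i,j}\langle y_i',y_j'\rangle^2\le1/k$. Define
\[
 \widetilde M(s)=\av_ie^{s\langle y_i',G\rangle-s^2|y_i|^2/2},\qquad
 w(s)=\E\widetilde M(s)=\av_ie^{-s^2|\Pi y_i|^2/2}.
\]
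On $[-S,S]$, the function $w$ is even and at least $e^{-\lambda}$. The difference $f=\widetilde M-w$ satisfies $f(0)=0$, $\E f'(s)^2\le C$, and
\[
 \E f(s)^2\le\av_{i,j}|e^{s^2\langle y_i',y_j'\rangle}-1|\le Ck^{-1/2}.
\]
Thus $\E\sup f^2\le2\int_{-S}^S\E|ff'|\le Ck^{-1/4}$. Choose $k$, depending only on $q$ and $\lambda$, so that $\max_s\widetilde M(s)/\widetilde M(-s)\le q^{-1/4}$ with probability at least $1/2$.

Independently, $e^{2S|\Pi G|}\le q^{-1/4}$ with a probability $p>0$ depending only on $q$ and $\lambda$. Since $|\log M_Y-\log\widetilde M|\le S|\Pi G|$, the two events together give $R_Y(\lambda)\le q^{-1/2}$. Hence $F(q,\lambda)\le1-p(1-\sqrt q)/2<1$.\qed

\subsection{Proof of Corollary~\ref{cor:local}}\label{app:local}

Take $\rho=\lambda'/\log n$, and call a pair exceptional if $|\Sigma_{ij}|>\rho$. Lemma~\ref{lem:sparse} does not use the correlation bound. Lemma~\ref{lem:factor} uses it only to show $|\bar v|^2\le\rho+n^{-1/4}$ and $\av_{i,j}\Sigma_{ij}^{2k}\le2\rho^{2k}$. The exceptional pairs contribute at most $n^{-1/3+o(1)}$ and $n^{-1+o(1)}$ to these quantities, so both bounds persist.

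Separation gives $|\Sigma_{ij}|\le1-\tau^2$. Hence, for some $c\in(0,1)$ and $C$ depending on $\tau$,
\[
 \Prb(W_i\ge t,W_j\ge t)\le\bP\bigl(t\sqrt{2/(2-\tau^2)}\bigr)\le C\bP(t)^{1+c},\qquad t\ge0.
\]
Consider the second moments behind \eqref{eq:point}, and behind \eqref{eq:inc} at consecutive grid points. Each exceptional pair contributes $O(n^{1-c})$ before averaging, so together they contribute $n^{-c+o(1)}$. There are only $O_\delta(\log n)$ grid points, and Lemma~\ref{lem:dense} therefore persists. The proof of the upper bound now applies unchanged.\qed

\section{Proof of Proposition~\ref{prop:nosep}}\label{app:nosep}

\emph{Part 1.}
By continuity of $F$, we may assume $\lambda>0$ and $\rho=\lambda/\log n$. Use the notation of Appendix~\ref{app:main}. Fix $0<\delta<1\le K$, and put $t=t_K$. Consider the points $(n\bP(|W_j|),\operatorname{sign}W_j)$, $j\in J$, that fall in $[\delta,K]\times\{\pm1\}$. With probability at least $1-2\delta-o(1)$, they account for all nulls of magnitude at least $t$.

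Condition on $PG$, and fix $k$. For distinct $j_1,\ldots,j_k\in J$, the corresponding scores have mean $\mu=(\sigma Y_{j_l})_{l\le k}$ and covariance $I+B$, where $B_{ll}=-a_{j_lj_l}$ and $B_{ll'}=b_{j_lj_{l'}}$. All entries of $B$ are $O(\rho)$, and $\max_l|\mu_l|\le\sigma|PG|=o_P(1)$.

Take $x_l\in[\delta,K]$ and signs $\chi_l$, and put $w_l=\chi_lt_{x_l}=\chi_lt+O(1/u)$. Expanding $(I+B)^{-1}$ shows that the conditional density at $w$, divided by $\prod_l\phi(w_l)$, is
\begin{align*}
 &\exp\{w^{\mathsf T}\mu+w^{\mathsf T}Bw/2+o_P(1)\}\\
 &\qquad=\exp\Bigl\{\sum_l(\chi_l\sigma tY_{j_l}-t^2a_{j_lj_l}/2)+t^2\sum_{l<l'}\chi_l\chi_{l'}b_{j_lj_{l'}}+o_P(1)\Bigr\},
\end{align*}
uniformly in the indices and locations. The conditional $k$th factorial moment density of the points is $n^{-k}$ times the sum of this ratio over distinct indices.

The exponential of the first sum has bounded expectation, and the second sum is bounded. Dropping the second sum therefore changes the density by $O_P(u^2\av_{i,j}|b_{ij}|)=o_P(1)$. Allowing repeated indices changes it by $O_P(1/n)$. The density is thus $\prod_lM(\chi_l\sigma t)+o_P(1)$, uniformly.

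The leading term is the factorial moment density of two independent Poisson processes with rates $M(\pm\sigma t)$. By \eqref{eq:tight}, these rates lie in a compact subset of $(0,\infty)$ with probability arbitrarily near one. Apply the method of moments along subsequences on which they converge. The conditional law of the sign sequence, ordered by decreasing magnitude, is then within $o_P(1)$ in total variation of its Poisson counterpart.

That counterpart is an initial segment of an independent sequence with odds $M(\sigma t)/M(-\sigma t)\le R_n$. By \eqref{eq:Psi}, some prefix passes with conditional probability at most $qR_n+o_P(1)$.

If $R_n<1/q-\epsilon$ and $Q_K\le R_n+\epsilon$, no cutoff below $t$ passes. Under the global null, the FDR is the rejection probability. Hence
\begin{align*}
 \FDR&\le\Prb(R_n\ge1/q-\epsilon)+\E[qR_n\ind\{R_n<1/q-\epsilon\}]+\Prb(Q_K>R_n+\epsilon)+2\delta+o(1)\\
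 &\le F(q,\lambda_n)+\epsilon+\Prb(Q_K>R_n+\epsilon)+2\delta+o(1).
\end{align*}
Lemma~\ref{lem:dense} completes the proof.

\emph{Part 2.}
The event $\{\sup_{t>0}Q(t)\ge q^{-1/2}\}$ says that the null scores alone produce a rejection at level $\sqrt q$. By Part 1, its probability is at most $F(\sqrt q,\lambda)+o(1)$. On its complement, $\FDP\le\sqrt q$ by \eqref{eq:upper}.

\emph{Part 3.}
Let the $A_j$ be independent $N(0,1-\tau^2)$ variables, and put $L=\lceil1/q\rceil$. For fixed $x,b>0$, let $B$ be the event that exactly $L$ of them exceed $t_x+b/u$. Since $\tau u$ is bounded, $n\Prb(A_1>t_x+b/u)$ is bounded away from zero and infinity. Hence $\liminf_n\Prb(B)>0$.

Given $B$, the corresponding $L$ scores exceed $t_x$, except with probability at most $L\bP\{b/(\tau u)\}$. Some other null is at most $-t_x$ with probability at most $x+o(1)$. Choose $x$ small and $b$ large, so that $t_x$ passes for the nulls alone with conditional probability at least $(1+q)/2$.

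Take $\lceil(\delta+1/q-1)n\bP(1)\rceil$ nonnull scores, all equal to zero on $B$ and to one off $B$. They depend only on $A$. On $B$, any rejection gives $\FDP=1$. Off $B$, Lemma~\ref{lem:select} with $t=1$ gives $\FDP\ge1/(\delta+1/q)-o_P(1)$. Letting $\delta\downarrow0$,
\[
 \liminf_n\FDR_n^*\ge q+\tfrac12(1-q)\liminf_n\Prb(B)>q.\tag*{\qed}
\]

\section{Equicorrelation proofs}

\subsection{Proof of Theorem~\ref{thm:equi}}\label{app:equi}

Put $u=\sqrt{2\log m}$. Let $\Psi^{(m)}(x)$ be the rejection probability for $m$ independent $N\{x/(2u),1\}$ scores $X_i$. It is nondecreasing in $x$. Scale invariance gives $\FDR_m(\rho)=\E\Psi^{(m)}(\kappa Z)$. Given the magnitudes, the signs of the $X_i$ are independent with log-odds $x|X_i|/u$.

\emph{Uniform convergence.}
Let $x_m\to x$. For fixed $k$, each of the $k$ largest magnitudes is $u\{1+o_P(1)\}$. Their signs converge in law to independent signs with log-odds $x$, so $\liminf\Psi^{(m)}(x_m)\ge\Psi_q(x)$. By \eqref{eq:Psi}, this settles the case $x\ge\log(1/q)$.

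If $x<\log(1/q)$, then with probability tending to one all log-odds lie below a constant smaller than $\log(1/q)$. By Hoeffding's inequality, a prefix longer than $k$ passes with probability at most $\sum_{j>k}e^{-cj}$, for some $c>0$. Thus $\Psi^{(m)}(x_m)\to\Psi_q(x)$ in all cases. This implies that $\Psi_q$ is continuous. Since it increases from zero to one, monotonicity gives $\|\Psi^{(m)}-\Psi_q\|_\infty\to0$.

\emph{Convergence in $L^1$.}
Let $x<0$. Magnitudes at least $u/2$ have log-odds at most $x/2$. By monotone coupling and \eqref{eq:Psi}, some cutoff at least $u/2$ passes with probability at most $qe^{x/2}$. Except with probability $O(m^{-1/2})$, there are at least $\sqrt m$ such magnitudes. Hoeffding's inequality handles all longer prefixes, and so $\Psi^{(m)}(x)\le qe^{x/2}+Cm^{-1/2}$.

At $x_0=2\log(4/q)$, the negative-to-positive tail ratio at cutoff $u/2$ is at most $e^{-x_0/2}=q/4$. The expected positive count exceeds $\sqrt m$. Chebyshev's inequality and monotonicity give $1-\Psi^{(m)}(x)\le Cm^{-1/2}$ for $x\ge x_0$.

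For $|x|\ge4u^2$, all scores have the sign of $x$, except with probability at most $m\bP\{|x|/(2u)\}$. The integral of this bound over that range tends to zero. Since $u^2m^{-1/2}\to0$, these estimates and \eqref{eq:Psi} give $\|\Psi^{(m)}-\Psi_q\|_1\to0$.

\emph{Conclusion.}
The density of $\kappa Z$ is at most $1/\kappa$, so
\[
 (1+\kappa)|\FDR_m(\rho)-\E\Psi_q(\kappa Z)|\le\|\Psi^{(m)}-\Psi_q\|_\infty+\|\Psi^{(m)}-\Psi_q\|_1.
\]
As $\kappa\to\infty$, dominated convergence gives
\[
 \kappa\{\tfrac12-\E\Psi_q(\kappa Z)\}=\int[\ind\{x>0\}-\Psi_q(x)]\phi(x/\kappa)\,dx\longrightarrow\frac{c_q}{\sqrt{2\pi}}.
\]
This proves \eqref{eq:rate}.

For $q=1/L$, we use the first-passage formula of \cite[Corollary 3]{Zhang}. A walk with step $+1$ of probability $a<L/(L+1)$, and step $-L$ otherwise, reaches $L$ with probability $\zeta^{-L}$, where $\zeta>1$ solves $a\zeta+(1-a)\zeta^{-L}=1$. With $y=1/\zeta$, this says that $\Psi_q(x)=y^L$ when $e^x=y(1-y^L)/(1-y)$. The constant $c_q$ is the mean of the distribution function $\Psi_q$. Hence
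\[
 c_{1/L}=\int_0^1\log\frac{y(1-y^L)}{1-y}\,Ly^{L-1}\,dy=-\frac1L-1+\sum_{k=1}^L\frac1k.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:ceiling}}\label{app:ceiling}

Condition on $Z_0=z$ and the nonnull scores. After rescaling, the nulls are independent $N(\theta,1)$ variables with $\theta=bz$.

\emph{Upper bound.}
For $z>0$, use $\FDP\le1$. For $z<0$, define the counts and $Q$ with strict inequalities, so that they are right-continuous. At time $t\ge0$, reveal all null signs and all null magnitudes at most $t$. Between $t$ and $t'>t$, the remaining positive and negative nulls survive independently with probabilities
\[
 p_\pm=\frac{\bP(t'\mp\theta)}{\bP(t\mp\theta)}.
\]
The normal hazard is increasing, so $p_+\le p_-$. Since $\E[\{1+\operatorname{Bin}(v,p)\}^{-1}]\le1/\{(1+v)p\}$, the process $Q$ is a nonnegative supermartingale.

The procedure rejects the scores above the first $t\ge0$ at which the strict counts pass, and this is a stopping time. Therefore
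\[
 \E(\FDP\mid Z_0=z)\le q\,\E\{Q(0)\mid Z_0=z\}\le q\,\Phi(\theta)/\bP(\theta).
\]
Integrating over $z$ gives the stated bound.

\emph{Lower bound.}
Take $n=\lfloor qm/4\rfloor$ nulls and $\delta\in(0,1)$. When $z>0$, set all nonnull scores to zero. The null tail ratio is below $q$ at a large fixed cutoff, so the law of large numbers gives $\FDP\to1$ in probability.

When $z<0$, set $\lceil n\{\delta+\bP(\theta)/q-\Phi(\theta)\}\rceil$ nonnull scores to one and the others to zero. This number is at most $m-n$ for large $m$. Lemma~\ref{lem:select}, with $a=n$ and $t=1/n$, gives $\FDP\ge\Phi(\theta)/\{\delta+\bP(\theta)/q\}-o_P(1)$. Apply Fatou's lemma and let $\delta\downarrow0$.\qed

\end{document}
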